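# Limits on the Imitation Gap of Finite-Window Policies for Linear Systems with Gaussian Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imitating policy that runs on noisy measurements deviates from the expert even when the dynamics and the expert are known exactly. We study the smallest possible expected maximum deviation over $T$ steps. The plant is linear and controllable, the linear expert has bounded trajectories, and the initial state and measurement noise are nondegenerate Gaussians. The policy is any time-invariant function of the last $h$ measurements. Suppose the plant has spectral radius one and its largest Jordan block on the unit circle has size $k\ge2$. For every $h$ at least the controllability index, we prove that the optimal deviation is $\Theta\big(1+h^{-1/2}(\log T)^{(k-1)/(2k-1)}\big)$. Shorter windows can be strictly worse. On the double integrator, the optimum over all memoryless policies, linear or not, is $\Theta(\sqrt{\log T})$, whereas two measurements give $\Theta((\log T)^{1/3})$.

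## I. Introduction

Imitation learning (IL) builds a controller from an expert's demonstrations. Its errors accumulate along a trajectory [2], so a common measure of performance is the *imitation gap*: the expected maximum distance between the learner's and the expert's trajectories [3], [4].

Balim, Hu, Zhang and Li [1] pose the problem of minimizing this gap when the dynamics are known and the state is measured with noise, both in the data and during execution. Their method trains on multi-step predictions and deploys a function of the current measurement. For linear systems they bound the error in the learned gain and argue that a smaller gain error gives a smaller gap. They do not determine the optimal value of their objective. That value limits every improvement of their training procedure, with any amount of data.

Earlier lower bounds in continuous-control IL concern other obstacles. Zhang et al. [4] bound the gap of a given inaccurate linear gain from below. Simchowitz, Pfrommer and Jadbabaie [5] prove exponential error compounding with unknown dynamics and exact states, and [6] studies remedies. Bo and Ghassami [7] study the bias that measurement error causes under distribution shift. The obstacle considered here remains when nothing is left to learn.

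The closest results in control theory concern linear controllers. The signal-to-noise ratio needed for stabilization is governed by the strictly unstable poles [8], and modes on the unit circle can be stabilized with arbitrarily low gain [9]. Stabilizing $n$ integrators by a linear combination of delayed positions takes exactly $n$ terms [10], [11]. These results do not determine the maximum deviation. They also do not constrain nonlinear policies, which can outperform linear ones when memory is restricted [12].

*Contribution:* We give lower bounds on the objective of [1] for arbitrary measurable policies that use the last $h$ measurements.

1. For plants of spectral radius one, we prove a lower bound whose exponent is set by the largest Jordan block on the unit circle (Theorem 1).
2. We match it, in both $T$ and $h$, whenever $h$ is at least the controllability index (Theorem 2).
3. For the double integrator, we prove that every memoryless policy has gap $\Omega(\sqrt{\log T})$ (Theorem 3). This determines the optimal order for that plant at every window length.

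The upper bound uses low-gain feedback [9] and delayed measurements [10]. The first lower bound borrows the replay attack of Mo and Sinopoli [13]. Both lower bounds estimate the probability that the noise carries out an attack by chance, a classical way to bound exit times [14].

*Notation:* We write $\rho(A)$ for the spectral radius and $\|x\|_Q^2=x^\top Qx$. A matrix is power-bounded if its powers are uniformly bounded. The positive constants $c,C$ may change between lines. They depend on the plant, the expert and the covariances, but never on $T$, $h$ or the policy. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. Problem Setup and Preliminaries

The expert and the learner start from the same state $x_0\sim\mathcal N(0,\Sigma_0)$ and evolve as
$$x^{\exp}_{t+1}=(A+BK^\star)x^{\exp}_t,\qquad x_{t+1}=Ax_t+Bu_t,\qquad y_t=x_t+\xi_t .$$
The noises $\xi_t\sim\mathcal N(0,\Sigma)$ are independent of each other and of $x_0$. As in [1], there is no process noise.

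**Assumption 1.** The pair $(A,B)$ is controllable, $A+BK^\star$ is power-bounded, $\Sigma_0,\Sigma\succ0$, and $T\ge3$.

This assumption holds throughout. The controllability index $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has full row rank. When $\rho(A)=1$, we let $k$ be the size of the largest Jordan block with eigenvalue on the unit circle.

A *policy with window $h$* applies
$$u_t=\hat\pi(y_{t-h+1},\dots,y_t),\qquad t\ge h-1,$$
where $\hat\pi$ is a fixed measurable function. During the start-up times $t<h-1$, the input may be any function of $y_0,\dots,y_t$. The policy may be designed with knowledge of $T$, the plant, the expert and the covariances. After start-up it has no clock and no stored inputs. The case $h=1$ is the policy class of [1].

The imitation gap and its optimal value are
$$\mathcal G_T(\hat\pi)=\mathbb E\max_{t\le T}\|x_t^{\exp}-x_t\|,\qquad \mathcal G^\star_{T,h}=\inf_{\hat\pi\text{ with window }h}\mathcal G_T(\hat\pi).$$

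If $A$ is power-bounded, the zero input keeps the gap bounded. We therefore consider only plants that are not power-bounded.

For such plants $BK^\star\ne0$. Given $y_0$, the state $x_0$ is a nondegenerate Gaussian, so $\mathcal G_T\ge\mathbb E\|BK^\star x_0-Bu_0\|\ge c$. Since also $\mathbb E\sup_t\|x_t^{\exp}\|\le C$, every policy satisfies
$$\mathcal G_T(\hat\pi)\asymp 1+\mathbb E\max_{t\le T}\|x_t\|. \tag{1}$$
The order of the gap is thus determined by how tightly the policy confines the state.

## III. Proposed Solution

We first evaluate policies that copy the expert. We then construct a policy that attains the optimal order when $\rho(A)=1$, $k\ge2$ and $h\ge\nu$.

### A. Copying the Expert

Under $u_t=\hat Ky_t$ we have $B\hat K\xi_t=x_{t+1}-(A+B\hat K)x_t$. Taking maxima over $t$ and using (1) gives
$$\|B(\hat K-K^\star)\|\le\tfrac12\|BK^\star\|\quad\Longrightarrow\quad\mathcal G_T\ge c\sqrt{\log T}. \tag{2}$$
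Conversely, a fixed stabilizing gain produces Gaussian states of bounded covariance. Hence
$$\mathcal G^\star_{T,h}\le C\sqrt{\log T}\quad\text{for all }h\ge1. \tag{3}$$

### B. Low-Gain Feedback through a Window

Choose matrices $G_j$ with $\sum_{j<\nu}A^{\nu-1-j}BG_j=A^{\nu-1}$. Given commands $w_t$, with $w_t=0$ for $t<0$, apply
$$u_t=\sum_{j<\nu}G_jw_{t-j}. \tag{4}$$
Define a virtual state by $z_0=x_0$ and $z_{t+1}=Az_t+w_t$. After $\nu$ steps, a command has had the same effect on $x$ as on $z$. Therefore
$$\|x_t-z_t\|\le C\max_{j<t}\|w_j\|. \tag{5}$$

Fix Jordan coordinates, with real chains for real eigenvalues and conjugate chains for conjugate eigenvalues. Scale each block on the unit circle to the form $\lambda(I+N)$, where $N$ is the upper shift. For such a block of size $d$, and for $0<\omega\le1$, put
$$D_\omega=\operatorname{diag}(1,\omega,\dots,\omega^{d-1}),\qquad b_j=\binom dj,\qquad L=-\lambda\omega D_\omega b\,e_1^\top .$$
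On the stable blocks put $D_\omega=I$ and $L=0$. In the original coordinates $L$ is real and $\|L\|\le C\omega$. We write $\|x\|_\omega$ for the Euclidean norm of $D_\omega^{-1}x$ in Jordan coordinates.

### C. Implementation

Let $t_0=h-\nu$ and $\omega=c_0h^{-1}(\log T)^{-1/(2k-1)}$, where $c_0$ is a small constant. Let $P$ be the spectral projection of $A$ onto its unit-circle modes.

- *Start-up:* The policy can reconstruct its earlier inputs, so it knows $A^jx_0+\xi_j$ for all times $j$ so far. Let $\hat m_s$ be the least-squares estimate of $Px_0$ from $P(A^jx_0+\xi_j)$, $j<s$. For $1\le t\le t_0$, let $s$ be the largest power of two not exceeding $t$, and choose $w_{t-1}$ so that $z_t=A^t(x_0-\hat m_s)$. This command depends only on the estimates.
- *Steady operation:* For $t\ge t_0$, use $w_t=Ly_t$.

For $t\ge h-1$, the input (4) is a fixed linear function of the last $\nu$ measurements. The policy therefore has window $h$.

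## IV. Performance Guarantees

The first theorem applies to every window length.

**Theorem 1** (lower bound). *Under Assumption 1, the following hold for all $h\ge1$.*

*(i) If $\rho(A)=1$ and $k\ge2$, then*
$$\mathcal G^\star_{T,h}\ge c\Big(1+h^{-1/2}(\log T)^{\frac{k-1}{2k-1}}\Big).$$

*(ii) If $\rho(A)>1$, then*
$$\mathcal G^\star_{T,h}\ge c\sqrt{\frac{\log T}{h+\log\log T}}.$$

*Proof Sketch.* At any time, the noise may reproduce the measurements of an independent run. Once those measurements fill the window, the policy corrects the wrong initial state, and the mismatch evolves in open loop. We bound the probability of this event from below and use its repeated opportunities to occur. Appendix B has the full proof.

**Theorem 2** (matching upper bound). *Under Assumption 1, suppose $\rho(A)=1$, $k\ge2$ and $h\ge\nu$. Then*
$$\mathcal G^\star_{T,h}\asymp 1+h^{-1/2}(\log T)^{\frac{k-1}{2k-1}},$$
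*and the policy of Section III-C attains this order.*

*Proof Sketch.* The error left by the start-up phase produces a transient of size $h^{-1/2}(\omega h)^{1-k}$. The noise produces excursions of size $\sqrt{\omega\log T}$. Our choice of $\omega$ balances the two. Appendix A has the full proof.

For these plants, a window of order $(\log T)^{(2k-2)/(2k-1)}$ is necessary and sufficient for a bounded gap. If $B$ has full row rank, then $\nu=1$ and Theorem 2 covers the memoryless policies of [1]. By (2), every gain close to $K^\star$ is then suboptimal by a factor that diverges with $T$. A smaller gain error therefore need not give a smaller gap.

The next theorem shows that the condition $h\ge\nu$ cannot be dropped.

**Theorem 3** (memoryless policies on the double integrator). *Under Assumption 1, suppose the plant has two states and one input, and both eigenvalues of $A$ equal $1$. Then*
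$$\mathcal G^\star_{T,1}\asymp\sqrt{\log T}.$$

*Proof Sketch.* We show that no memoryless policy confines the state to a box of radius $M$ for more than $e^{CM^2}$ steps.

1. *Hiding the velocity:* Shift the noise so that the measurement is centered at zero velocity and at a random position along the current step. The mean input then derives from a potential, and the corresponding energy is a submartingale.
2. *Raising the energy:* With probability $e^{-CM^2}$, the energy increases almost monotonically, on a scale adapted to the policy, until the state leaves the box.
3. *Bounding the shift:* On that event, the sum of squared velocities is $O(M^2)$, whatever the potential. This sum bounds the squared norm of the noise shift.

Appendix C has the full proof.

## V. Example

Consider the double integrator with position $p_t$ and velocity $v_t$:
$$p_{t+1}=p_t+v_t,\qquad v_{t+1}=v_t+u_t. \tag{6}$$
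Up to scaling, it is the undamped version of the linear benchmark in [1]. The damped benchmark itself is stable and falls outside our theorems.

Here $k=\nu=2$, so
$$\mathcal G^\star_{T,1}\asymp(\log T)^{1/2},\qquad \mathcal G^\star_{T,h}\asymp1+\frac{(\log T)^{1/3}}{\sqrt h}\quad(h\ge2).$$
Writing $y_t^p$ for the measured position, the steady rule of Section III-C is
$$u_t=-\omega^2y^p_t-2\omega\,(y^p_t-y^p_{t-1}).$$
This rule ignores the velocity sensor, yet its gap has smaller order than that of every memoryless policy using both sensors. The comparison is asymptotic, and we have not optimized the constants.

## VI. Conclusion

We determined the optimal order of the imitation gap for controllable plants of spectral radius one and windows $h\ge\nu$, and for the double integrator at all windows. On the double integrator, no training method for memoryless policies improves on the order achieved by an arbitrary stabilizing gain, while one more measurement lowers the exponent. Windows $h<\nu$ on other plants remain open, including memoryless control of three or more integrators. For exponentially unstable plants and fixed $h$, our bounds differ by a factor $\sqrt{\log\log T}$.

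## Appendix

### A. Analysis of the Proposed Policy

We prove the upper bound in Theorem 2. The lower bound is Theorem 1(i).

**Closed-loop estimates.** On a unit-circle block,
$$D_\omega^{-1}(A+L)D_\omega=\lambda\big(I+\omega(N-be_1^\top)\big).$$
The characteristic polynomial of $N-be_1^\top$ is $(s+1)^d$, so this matrix equals $-I+R$ with $R^d=0$. The binomial theorem gives $\|((1-\omega)I+\omega R)^t\|\le Ce^{-\omega t/2}$ for $\omega\le1/2$. Including the stable blocks, we obtain
$$\|(A+L)^tx\|\le C\|x\|_\omega,\qquad \|(A+L)^tL\|\le C\omega e^{-\omega t/2}. \tag{7}$$

**Start-up.** For $x$ in the range of $P$ and integers $s\ge1$,
$$\sum_{j<s}\|A^jx\|^2\ge cs\|x\|_{1/s}^2,\qquad \max_{t\le2s}\|A^tx\|_{1/s}\le C\|x\|_{1/s}. \tag{8}$$
The second bound follows from $D_{1/s}^{-1}AD_{1/s}=\lambda(I+N/s)$ on each block.

For the first, the leading coordinate of $A^jx$ in a block is $\lambda^j\sum_i\binom j{i-1}x_i$. Consider the Gram matrix of the functions $j\mapsto s^{1-i}\binom j{i-1}$, averaged over $j<s$. It converges to the positive definite Gram matrix of $\theta^{i-1}/(i-1)!$ on $[0,1]$. This proves the bound for large $s$, and the term $j=0$ proves it for bounded $s$.

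By (8), the least-squares error satisfies $\mathbb E\|\hat m_s-Px_0\|_{1/s}\le Cs^{-1/2}$. Summing over powers of two, and using that $A^t(I-P)$ is bounded, gives
$$\mathbb EZ_0\le C,\qquad Z_0:=\max_{t\le t_0}\|z_t\| .$$
The start-up commands $w_t=z_{t+1}-Az_t$ have norm at most $CZ_0$. By (5) and (1), this settles the case $T\le t_0$.

If $t_0\ge1$, the last estimate uses $s\asymp h$ measurements. Since $\|x\|_\omega\le(\omega s)^{1-k}\|x\|_{1/s}$ on the range of $P$,
$$\mathbb E\|z_{t_0}\|_\omega\le C+Ch^{-1/2}(\omega h)^{1-k}. \tag{9}$$
If $t_0=0$, then $h=\nu$ and (9) follows from $\|x_0\|_\omega\le C\omega^{1-k}\|x_0\|$.

**Steady operation.** For $t\ge t_0$,
$$z_{t+1}=(A+L)z_t+L\xi_t+L(x_t-z_t).$$
Put $\zeta_t=\sum_{t_0\le j<t}(A+L)^{t-1-j}L\xi_j$, $X=\max_{t\le T}\|x_t\|$ and $W=\max_{t<T}\|w_t\|$. Equations (5) and (7) give
$$X\le Z_0+C\|z_{t_0}\|_\omega+\max_{t\le T}\|\zeta_t\|+CW,\qquad W\le CZ_0+C\omega\Big(X+\max_{t<T}\|\xi_t\|\Big).$$
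For small $c_0$, the term $C\omega X$ can be absorbed on the left.

Each $\zeta_t$ is a centered Gaussian with $\mathbb E\|\zeta_t\|^2\le C\omega$, by (7). The Gaussian maximal inequality and (9) yield
$$\mathbb EX\le C\Big(1+h^{-1/2}(\omega h)^{1-k}+\sqrt{\omega\log T}\Big).$$
Substituting $\omega$ and using (1) proves the bound. ∎

### B. Lower Bound for Arbitrary Windows

Fix a policy with finite gap. By (1) and Markov's inequality, there is an integer $M$, larger than any prescribed constant, such that
$$M\le C\,\mathcal G_T(\hat\pi),\qquad \mathbb P\Big(\max_{t\le T}\|x_t\|\le M\Big)\ge0.9. \tag{10}$$
Define $J=\Sigma_0^{-1}+\sum_{j=0}^{h-2}(A^j)^\top\Sigma^{-1}A^j$.

**Lemma 1.** *Assume (10). If an integer $\tau\ge h$ satisfies $\|A^\tau J^{-1}(A^\tau)^\top\|\ge(100M)^2$, then $\log T\le C\tau M^2$.*

*Proof.* We may assume $\tau\le T$. Condition on the history that determines the state and the stored measurements at a time $s$. Let $(x'_j,y'_j)$ be an independent run of the same policy from time zero, with noises $\xi_j'$. Feed the original run the measurements $y_{s+j}=y'_j$, and put $d_j=x_{s+j}-x'_j$.

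For $j\ge h-1$ the two windows agree, so the inputs agree and $d_{j+1}=Ad_j$. Hence $d_\tau$ equals $-A^\tau x_0'$ plus a function of $y'_0,\dots,y'_{h-2}$.

Subtracting the known effects of the inputs shows that those measurements carry the same information as $(A^jx'_0+\xi'_j)_{j\le h-2}$. Given them, $x_0'$ is Gaussian with covariance $J^{-1}$. Thus $d_\tau$ is conditionally Gaussian with standard deviation at least $100M$ in some direction, and $\mathbb P(\|d_\tau\|\le2M)\le0.02$.

Let $\theta$ be the first $j$ with $\|d_j\|>2M$. With probability at least $0.88$, we have $\theta\le\tau$ and $\|x'_\theta\|\le M$. On this event $\|x_{s+\theta}\|>M$.

Up to time $s+\theta$, this is the original closed loop driven by the noise $\xi'_j-d_j\mathbf 1_{\{j<\theta\}}$. The shifts are predictable, and their squared norms over $j<\tau$ sum to at most $4\tau M^2$. By Lemma 4, the unshifted loop leaves the ball of radius $M$ during $[s,s+\tau]$ with conditional probability at least $e^{-C\tau M^2}$.

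Applying this to consecutive intervals gives $0.9\le(1-e^{-C\tau M^2})^{\lfloor T/\tau\rfloor}$, which implies the claim. ∎

*Proof of Theorem 1.* For any nonzero complex vector $a$, we have $J^{-1}\succeq aa^*/(a^*Ja)$. The matrix norm in Lemma 1 is therefore at least $\|A^\tau a\|^2/(a^*Ja)$.

For (i), let $a$ be the last vector of a longest unit-circle Jordan chain. Then $\|A^ja\|\asymp(1+j)^{k-1}$ and $a^*Ja\le Ch^{2k-1}$. Lemma 1 applies with $\tau=\lceil Ch(M\sqrt h)^{1/(k-1)}\rceil$ and gives
$$\log T\le C(M\sqrt h)^{(2k-1)/(k-1)}.$$
Together with $1\le M\le C\mathcal G_T$, this proves (i).

For (ii), let $a$ be an eigenvector whose eigenvalue has modulus $\rho=\rho(A)$. Then $\|A^\tau a\|\asymp\rho^\tau$ and $a^*Ja\le C\rho^{2h}$. Take $\tau=h+\lceil C\log(2M)\rceil$ to get $\log T\le CM^2(h+\log(2M))$. Either $M\ge\sqrt{\log T}$ or $\log(2M)\le1+\log\log T$, and (ii) follows in both cases. ∎

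### C. Memoryless Policies on the Double Integrator

The upper bound in Theorem 3 is (3). For the lower bound, controllability lets us change coordinates so that the plant is (6). The covariances remain positive definite.

Fix a memoryless policy and a large integer $M$ satisfying (10). We must show that $\log T\le CM^2$, so we may assume $T\ge M^2$. Let $\mathcal B=[-M,M]^2$. Clipping $\hat\pi$ to $[-3M,3M]$ does not change the exit time from $\mathcal B$, so we assume $|\hat\pi|\le3M$.

**The policy is active throughout the box.** Put $q(x)=\mathbb E\,\hat\pi(x+\xi)^2$. We claim that $q(x^*)\ge M^{-6}$ for some $x^*\in\mathcal B$.

Suppose not. Then the sum of $|u_t|$ over the first $M^2$ steps, stopped at exit, has mean at most $1/M$. It is at most $4/M$ with probability at least $3/4$. On that event, staying in $\mathcal B$ for $M^2$ steps forces $|v_0|\le6/M$. The probability of staying is therefore at most $1/4+C/M$, contradicting (10).

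Cauchy–Schwarz with the Gaussian likelihood ratio gives
$$q(x^*)^2\le9M^2q(x)\exp\big(\|x-x^*\|_{\Sigma^{-1}}^2\big).$$
Hence $|\log q(r,0)|\le CM^2$ for $|r|\le2M$. Moreover, $\log q(r,0)+\frac12r^2e_1^\top\Sigma^{-1}e_1$ is the logarithm of a Laplace transform, so it is convex. It follows that $|\partial_r\log q(r,0)|\le CM$ for $|r|\le M$.

**An auxiliary chain.** For $|r|\le M$, let $\mu_r$ be the law of $\hat\pi((r,0)+\xi)$, and put $\gamma(r)=\sqrt{q(r,0)}$. Outside this interval, extend $\gamma$ by its endpoint values and let $\mu_r$ be uniform on $\{\pm\gamma(r)\}$. Define the potential
$$U(r)=-\int_0^r\!\!\int u\,\mu_{r'}(du)\,dr'.$$
It is constant on each outer half-line. The preceding estimates give
$$e^{-CM^2}\le\gamma\le3M,\qquad |\gamma'|\le CM\gamma,\qquad |U'|\le\gamma,\qquad |U|\le3M^2, \tag{11}$$
with derivatives understood almost everywhere.

The auxiliary chain follows (6). At step $t$, it draws $r_t$ uniformly from the segment $I_t$ joining $p_t$ to $p_t+v_t$, and then draws $u_t\sim\mu_{r_t}$. Write $\mathbb E_t$ for expectation given the path before these draws, and set
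$$\mathcal E_t=\tfrac12v_t^2+U(p_t),\qquad a_t=(\mathbb E_tu_t^2)^{1/2}.$$
Thus $a_t^2$ is the average of $\gamma^2$ over $I_t$. Since $U(p_{t+1})-U(p_t)=-v_t\mathbb E_tu_t$,
$$\mathbb E_t[\mathcal E_{t+1}-\mathcal E_t]=\tfrac12a_t^2. \tag{12}$$
Since $|U'|\le\gamma$, we also have
$$\big|\mathcal E_t-U(r)-\tfrac12v_t^2\big|\le|v_t|a_t\qquad\text{for all }r\in I_t. \tag{13}$$

**An energy scale.** Define
$$\delta(e)=\min_r\big(|e-U(r)|+\gamma(r)\big),\qquad \Phi(e)=\int_{-3M^2}^e\frac{de'}{\delta(e')}.$$
The function $\delta$ is positive and 1-Lipschitz. With $f(e,r)=(|e-U(r)|+\gamma(r))^{-1}$,
$$\frac1{\delta(e)}=\max_{|r|\le M}f(e,r)\le f(e,0)+\int_{-M}^M\big(|U'(r)|+|\gamma'(r)|\big)f(e,r)^2\,dr .$$
Because $\int_{\mathbb R}f(e,r)^2de=2/\gamma(r)$, the bounds (11) imply
$$\Phi(28M^2)\le2\log\Big(1+\frac{28M^2}{\gamma(0)}\Big)+2\int_{-M}^M\frac{|U'|+|\gamma'|}{\gamma}\,dr\le CM^2. \tag{14}$$

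**Stages.** Start the chain anywhere in $\mathcal B$, and set $\epsilon=1/200$. Let $s_0=0$ and $\ell_i=\mathcal E_{s_i}$. Let $s_{i+1}$ be the first time $t>s_i$ at which
$$|\mathcal E_t-\ell_i|+\sum_{s_i\le j<t}(u_j^2+a_j^2)<\epsilon\,\delta(\ell_i) \tag{15}$$
fails. Stage $i$ consists of the steps $s_i\le t<s_{i+1}$. Its length is bounded because $a_t\ge e^{-CM^2}$. Put
$$X_i=\ell_{i+1}-\ell_i,\qquad Z_i=\sum_{s_i\le t<s_{i+1}}(u_t^2+a_t^2).$$
Call the stage *good* if $Z_i<8X_i$.

We stop after the first stage that is not good, or as soon as $\ell_i>4M^2$. Every stage that is run starts with $\ell_i\le4M^2$, so $\delta(\ell_i)\le10M^2$. During the stage, $\mathcal E_t\le5M^2$ and $|v_t|\le4M$. At its end the speed is at most $7M$, so $\ell_{i+1}\le28M^2$.

Let $\Omega$ be the event that all stages are good and we stop with $\ell_i>4M^2$. On $\Omega$ the final speed exceeds $M$, so the chain has left $\mathcal B$.

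**Lemma 2.** *We have $\mathbb P(\Omega)\ge e^{-CM^2}$, and on $\Omega$ there are at most $CM^2$ stages.*

*Proof.* Condition on the start of stage $i$. Optional stopping in (12) gives $\mathbb EZ_i=4\mathbb EX_i$. Since $|X_i|+Z_i\ge\epsilon\delta(\ell_i)$, it follows that $\mathbb E|X_i|\ge\epsilon\delta(\ell_i)/5$.

Put $Y=X_i-Z_i/8$. Then $\mathbb EY=\frac12\mathbb EX_i$, and the negative parts satisfy $Y^-\ge X_i^-$. Therefore
$$\mathbb E[X_i\mathbf 1_{\rm good}]\ge\mathbb EY^+=\mathbb EY+\mathbb EY^-\ge\tfrac12\mathbb E|X_i|\ge\frac{\epsilon\,\delta(\ell_i)}{10}. \tag{16}$$
In a good stage $X_i>\epsilon\delta(\ell_i)/9$. Since $\delta$ is 1-Lipschitz,
$$\Phi(\ell_{i+1})-\Phi(\ell_i)\ge\log\big(1+X_i/\delta(\ell_i)\big)\ge\log(1+\epsilon/9). \tag{17}$$
With (14), this bounds the number of stages by $CM^2$.

Let $\kappa=10/\epsilon$. Equations (16) and (17), together with $(1+x)^\kappa\ge\kappa x$, show that
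$$e^{\kappa\Phi(\ell_i)}\,\mathbf 1\{\text{stages }0,\dots,i-1\text{ are good}\},$$
frozen when we stop, is a submartingale. Its initial value is at least $1$. By (14), its final value is at most $e^{CM^2}\mathbf 1_\Omega$. Hence $\mathbb P(\Omega)\ge e^{-CM^2}$. ∎

**Lemma 3.** *On $\Omega$, the exit time $\tau$ of the auxiliary chain from $\mathcal B$ satisfies*
$$\tau\le e^{CM^2},\qquad \sum_{t<\tau}v_t^2\le CM^2 .$$

*Proof.* Summing $Z_i<8X_i$ gives
$$\sum_{t<\tau}a_t^2\le CM^2. \tag{18}$$
This bounds $\tau$, because $a_t\ge e^{-CM^2}$.

The last step contributes at most $M^2$ to $\sum v_t^2$. Every earlier step has $I_t\subset[-M,M]$ and $|v_t|\le M$. We divide these steps into three types.

*Type 1: $a_t\ge|v_t|/100$.* By (18), these steps contribute at most $CM^2$. For all other steps, (13) gives
$$0.49v_t^2\le\mathcal E_t-U(r)\le0.51v_t^2\qquad(r\in I_t). \tag{19}$$

*Type 2: not Type 1, and $v_t^2\le8a_t$.* Some $r\in I_t$ has $\gamma(r)\le a_t$, so (19) gives $\delta(\mathcal E_t)\le6a_t$. If $t$ belongs to stage $i$, then (15) gives $\delta(\ell_i)\le7a_t$. Hence $v_t^2\le56a_t^2/\delta(\ell_i)$.

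By (15), the Type 2 steps of a stage, apart from its last step, contribute at most $56\epsilon$. If the last step has Type 2, it contributes at most $8(1+a_t^2)$. By Lemma 2 and (18), the total is at most $CM^2$.

*Type 3: the remaining steps.* Let $\beta$ be the integer power of two with $\beta\le|v_t|<2\beta$. Then $a_t<\beta^2/2$. By Markov's inequality, $\gamma\le\beta^2$ on at least three quarters of $I_t$.

Let $n(r,\beta)$ count the Type 3 steps with speed in $[\beta,2\beta)$ whose segment contains $r$ in its interior. Then
$$\sum_{\text{Type 3}}v_t^2\le3\int_{-M}^M\ \sum_{\beta\le M:\ \gamma(r)\le\beta^2}\beta\,n(r,\beta)\,dr. \tag{20}$$
Define
$$S(r,\beta)=\{r'\in[-M,M]:\ 0.1\beta^2\le U(r')-U(r)\le3\beta^2\},$$
and write $|S|$ for its length. We claim that, whenever $\gamma(r)\le\beta^2$,
$$n(r,\beta)\le C\big(1+|S(r,\beta)|/\beta\big). \tag{21}$$

To prove this, let $t_1<\dots<t_n$ be the steps counted, and let $\ell(t)$ be the starting energy of the stage containing $t$. By (19), $\mathcal E_{t_j}-U(r)\in[0.49\beta^2,2.04\beta^2]$. Hence $\delta(\mathcal E_{t_j})\le3.04\beta^2$, and (15) gives $|\ell(t_j)-\mathcal E_{t_j}|\le0.02\beta^2$.

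On $\Omega$, the function $\ell(t)$ is nondecreasing. For every $t\in[t_1,t_n]$ we therefore have $\ell(t)-U(r)\in[0.47\beta^2,2.06\beta^2]$, and so $\delta(\ell(t))\le4\beta^2$. Using (15) again,
$$0.45\beta^2\le\mathcal E_t-U(r)\le2.08\beta^2\qquad(t_1\le t\le t_n). \tag{22}$$
Use goodness for the stages before the one containing $t_n$, and (15) for that stage. This gives
$$\sum_{t_1\le t<t_n}(u_t^2+a_t^2)\le8\big(\ell(t_n)-\ell(t_1)\big)+0.02\beta^2\le13\beta^2. \tag{23}$$

We now bound from below the part of this sum between two consecutive counted steps. By symmetry, assume $v_{t_j}>0$. To cross $r$ again, the velocity must become negative at or before time $t_{j+1}$. Let $s'$ be the first time after $t_j$ with $v_{s'}\le0.4\beta$, and let $s$ be the last time before $s'$ with $v_s\ge0.8\beta$. Then $t_j\le s<s'\le t_{j+1}$, and $0.4\beta<v_t<0.8\beta$ for $s<t<s'$.

If one of these intermediate steps has Type 1, it contributes $a_t^2\ge c\beta^2$.

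Otherwise, (19) and (22) place all the intermediate segments in $S(r,\beta)$, because $0.45-0.51\cdot0.64>0.1$. These segments have disjoint interiors, so $s'-s\le1+|S|/(0.4\beta)$. By Cauchy–Schwarz,
$$\sum_{s\le t<s'}u_t^2\ge\frac{(0.4\beta)^2}{s'-s}.$$

In both cases, the steps $t_j\le t<t_{j+1}$ contribute at least $c\beta^2/(1+|S|/\beta)$ to (23). This proves (21).

For fixed $r$, each point belongs to at most three of the sets $S(r,\beta)$. Thus $\sum_\beta|S(r,\beta)|\le6M$, and also $\sum_{\beta\le M}\beta\le2M$. Substituting (21) into (20) bounds the Type 3 contribution by $CM^2$. ∎

*Proof of Theorem 3.* Start the actual closed loop anywhere in $\mathcal B$, and shift its noise by
$$\Delta_t=(r_t-p_t,\,-v_t),\qquad\|\Delta_t\|^2\le2v_t^2,$$
where $r_t$ is uniform on $I_t$. Switch the shift off at exit, or when $\sum v_t^2$ would exceed the bound of Lemma 3.

Until then, the measurement is $(r_t,0)+\xi_t$. We can thus couple the shifted loop to the auxiliary chain as long as $I_t\subset[-M,M]$. If $I_t$ leaves that interval, both exit at the next step regardless of the input.

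By Lemmas 2 and 3, the shifted loop exits within $e^{CM^2}$ steps with probability at least $e^{-CM^2}$. Its shifts have total squared norm at most $CM^2$. By Lemma 4, the unshifted loop has the same property with a larger $C$.

This holds uniformly over starting states in $\mathcal B$. The Markov property and (10) now give $T\le e^{CM^2}$. Therefore $\mathcal G_T(\hat\pi)\ge cM\ge c\sqrt{\log T}$. ∎

### D. Technical Lemma

The following change of measure is standard.

**Lemma 4** (predictable Gaussian shifts). *Let $(\mathcal F_t)$ be a filtration. For $t<\tau$, with $\tau$ a fixed integer, let $\xi_t\sim\mathcal N(0,\Sigma)$ be $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Let $\Delta_t$ be $\mathcal F_t$-measurable, with $\sum_{t<\tau}\|\Delta_t\|^2_{\Sigma^{-1}}\le R$. Then every measurable set $S$ of sequences satisfies*
$$\mathbb P(\xi\in S)\ge e^{-R}\,\mathbb P(\xi+\Delta\in S)^2 .$$

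*Proof.* Put
$$\Lambda=\exp\Big(-\sum_t\Delta_t^\top\Sigma^{-1}\xi_t-\tfrac12\sum_t\|\Delta_t\|_{\Sigma^{-1}}^2\Big).$$
Completing the square one step at a time shows that, under $\Lambda\,d\mathbb P$, the vectors $\xi_t+\Delta_t$ are independent $\mathcal N(0,\Sigma)$. Hence $\mathbb E[\Lambda\mathbf 1_{\{\xi+\Delta\in S\}}]=\mathbb P(\xi\in S)$.

The variable $\Lambda^{-1}$ is the final value of a mean-one exponential martingale, multiplied by $\exp(\sum_t\|\Delta_t\|^2_{\Sigma^{-1}})$. So $\mathbb E\Lambda^{-1}\le e^R$. Cauchy–Schwarz gives $\mathbb P(\xi+\Delta\in S)^2\le\mathbb P(\xi\in S)\,\mathbb E\Lambda^{-1}$, which proves the lemma. ∎
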